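# Sharp limits of explicit translation-invariant reformulations of monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural and normal maps turn a co-coercive variational inequality into a monotone equation. We ask what other explicit formulas can do when the map $f$ is only monotone and Lipschitz. We show that a locally Lipschitz formula which uses a bounded number of values of $f$, is invariant under translations along a three-dimensional subspace, and preserves monotonicity must be affine in $f$. From this we obtain lower bounds for the number of auxiliary variables in such reformulations. They are exact for polyhedra and cones with nonempty interior and that translation symmetry, when the solution is recovered affinely. We also prove that every Borel iteration map which uses $k$ values of $f$ and commutes with the translations of a plane has worst-case Lipschitz constant at least $(1-c^2/L^2)^{k/2}$ on $c$-strongly monotone, $L$-Lipschitz problems. The classical projection iteration attains this bound.

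**Key words:** Variational inequalities; co-coercive maps; monotone equations; contraction maps; lower bounds.

## 1 Introduction

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Given a closed convex set $K\subseteq R^n$ and a continuous map $f:R^n\to R^n$, the problem VI$(K,f)$ asks for a point $x^*\in K$ such that $-f(x^*)$ lies in the normal cone $\mathcal N_K(x^*)$. Its two standard residuals [4] are the natural map and the normal map,

$$\pi_\alpha(x)=x-\Pi_K(x-\alpha f(x)),\qquad \Phi_\alpha(x)=f(\Pi_K(x))+\alpha(x-\Pi_K(x)),$$

where $\alpha>0$ and $\Pi_K$ is the projection onto $K$.

**Definition 1.1** *(i) The map $f$ is monotone, strongly monotone with modulus $c$, or co-coercive with modulus $\beta$ if $(x-y)^T(f(x)-f(y))$ is always at least $0$, $c\|x-y\|^2$, or $\beta\|f(x)-f(y)\|^2$, respectively.*

*(ii) For $0\le c<L$, let $\mathcal S(c,L)$ be the open convex set of matrices $M$ with $M+M^T\succ 2cI$ and $\|M\|<L$. Let $\mathcal M(c,L)$ be the set of $C^\infty$ maps whose Jacobians lie in a compact subset of $\mathcal S(c,L)$. Put $\mathcal M=\mathcal M(0,1)$.*

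Each $f\in\mathcal M$ is strongly monotone, so VI$(K,f)$ has a unique solution $x^*(f)$. However, the maps in $\mathcal M$ share no modulus of co-coercivity. A negative result for $\mathcal M$ applies a fortiori to all monotone 1-Lipschitz maps.

Zhao and Hu [16] obtained global bounds for the distance to solutions from Williamson's fixed point estimate [14] and facts of the following two kinds.

**Theorem 1.1** [17] *If $f$ is co-coercive with modulus $\beta$, then $\pi_\alpha$ is monotone for $\alpha\le4\beta$, and $\Phi_\alpha$ is monotone for $\alpha>1/(4\beta)$.*

**Theorem 1.2** [16, proof of Theorem 2.3] *If $f$ is strongly monotone with modulus $c$ and $L$-Lipschitz, then $x-\Phi_\alpha(x)/\alpha$ has Lipschitz constant at most $(1-2c/\alpha+L^2/\alpha^2)^{1/2}$.*

The best value of this constant is $(1-c^2/L^2)^{1/2}$, reached at $\alpha=L^2/c$.

Two questions arise. Can a better residual remove co-coercivity from Theorem 1.1? Can a better contraction improve Theorem 1.2? There are reasons to expect so. The resolvent of $f+\mathcal N_K$ does both, although it is implicit. The extragradient method is explicit and halves the error in $O(L/c)$ steps [13], whereas Theorem 1.2 gives $O(L^2/c^2)$. We study both questions in the following model.

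**Definition 1.2** *A rule with $k$ evaluations in $N$ variables is a list of maps $Y_1,\dots,Y_k,\Psi$, independent of $f$, which defines $R_f:R^N\to R^N$ by*

$$y_i=Y_i(z,q_1,\dots,q_{i-1}),\quad q_i=f(y_i)\quad(1\le i\le k),\qquad R_f(z)=\Psi(z,q_1,\dots,q_k).$$

*The rule is called Borel, or Lipschitz, if these maps are Borel, or locally Lipschitz. Let $E$ be a subspace of $R^n$, identified isometrically with a subspace of $R^N$. The rule is $E$-invariant if*

$$Y_i(z+e,\cdot)=Y_i(z,\cdot)+e,\qquad \Psi(z+e,\cdot)=\Psi(z,\cdot)\qquad\text{for all }e\in E.$$

We call the $y_i$ the query points and $(z,q_1,\dots,q_k)$ the run of $f$ at $z$. A rule may depend on $K$ in any way, so projections are free. If $K+E=K$, then the natural, normal and extragradient residuals are $E$-invariant Lipschitz rules. Borel rules also allow line searches and cutting planes with a bounded number of evaluations.

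Section 2 treats $E$-invariant Lipschitz rules with $\dim E\ge3$. If such a rule preserves monotonicity, then it is affine in $f$, so nested evaluations cannot help (Theorem 2.1). If $K\ne R^n$ has nonempty interior and $K+E=K$, it follows that none of these rules reformulates VI$(K,f)$ as a monotone equation in $n$ variables (Theorem 2.2).

Section 3 shows that iterating the map of Theorem 1.2 gives the best worst-case contraction factor among $E$-invariant Borel rules with $\dim E\ge2$ (Theorem 3.1). For Lipschitz rules with the same invariance, it also shows that bounded sensitivity to the starting point makes the cost of relative residual $\varepsilon$ of order $\varepsilon^{-2}$ (Theorem 3.2).

Among the closest earlier results, Ryu [11] and Malitsky and Tam [9] proved impossibility and minimal lifting theorems for resolvent splittings with constant coefficients. Failures of co-coercivity or contractivity were shown for the extragradient operator [5], for certain Runge–Kutta schemes [12], and for Nesterov's method [1]. Gradient descent is known to be optimal for convergence on larger classes, where the defining inequalities are imposed only relative to the solution [6, 7]. Those lower bounds do not hold on the classes considered here, where acceleration is possible. The device of assigning independent Jacobians to different stages comes from Runge–Kutta stability theory [2]. We apply it to nonlinear adaptive formulas through the following two lemmas.

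**Lemma 1.1** *Let $f\in\mathcal M(c,L)$, let $a_1,\dots,a_l$ be distinct points, and let $M_1,\dots,M_l\in\mathcal S(c,L)$. There is $\rho>0$ such that, whenever $\|o_j\|<\rho$ for all $j$, some $h\in\mathcal M(c,L)$ satisfies*

$$h(y)=f(a_j)+o_j+M_j(y-a_j)\qquad\text{for }\|y-a_j\|<\rho .$$

*If $f$ is a gradient and the $M_j$ are symmetric, then $h$ can be chosen to be a gradient.*

Proof: Take a smooth $\zeta:R\to[0,1]$ equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Choose $\rho_0$ so that the balls of radius $\rho_0$ about the $a_j$ are disjoint. For $0<\eta<1$, put

$$\chi_j(y)=\zeta\big(\eta\log(\|y-a_j\|/\rho_0)\big),\qquad \ell_j(y)=f(a_j)+M_j(y-a_j),$$

and $h_0=f+\sum_j\chi_j(\ell_j-f)$. On the $j$th ball,

$$Dh_0=(1-\chi_j)Df+\chi_jM_j+(\ell_j-f)\nabla\chi_j^T.$$

The convex combination stays in a compact subset of $\mathcal S(c,L)$ that does not depend on $\eta$. The last term is $O(\eta)$, since $\|\ell_j-f\|\le2L\|y-a_j\|$ and $\|\nabla\chi_j\|=O(\eta/\|y-a_j\|)$. Thus $h_0\in\mathcal M(c,L)$ for small $\eta$. Fix such an $\eta$ and take $h=h_0+\sum_j\chi_jo_j$.

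In the gradient case, apply the same cutoffs to potentials of $\ell_j-f$ and of $o_j$ that vanish at $a_j$. The first potential is $O(\|y-a_j\|^2)$ and $\|\nabla^2\chi_j\|=O(\eta/\|y-a_j\|^2)$, so the error is again $O(\eta)$. □

A *test space* $\mathcal F$ consists of all maps $R^n\to R^n$ whose components lie in a given finite-dimensional space of smooth functions with bounded gradients. We require that space to contain $e^{-\|y\|^2}p(y)$ for every polynomial $p$ of degree less than $k$. Then $\mathcal F$ interpolates arbitrary values at any $k$ distinct points. Any finite set of smooth maps with bounded Jacobians lies in some test space.

**Lemma 1.2** *Fix an $E$-invariant Lipschitz rule, a smooth $f$ and a test space $\mathcal F$. Almost every $(z,\theta)\in R^N\times\mathcal F$ has the following property. Let $g=f+\theta$, and let $a_1,\dots,a_l$ be the distinct query points of $g$ at $z$, in order of appearance. There are matrices $H,C_j,D_j,A_{ji}$, with $He=0$ and $D_je=e$ for $e\in E$, such that*

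$$R_{h+\varphi}(z+\delta)=R_g(z)+H\delta+\sum_jC_jw_j+o(\|\delta\|+\|\varphi\|) \tag{1}$$

*for every smooth $h$ that agrees with $g$ at the $a_j$. Here $\delta\in R^N$, $\varphi\in\mathcal F$, and*

$$d_j=D_j\delta+\sum_{i<j}A_{ji}w_i,\qquad w_j=Dh(a_j)d_j+\varphi(a_j). \tag{2}$$

Proof: Fix a partition of $\{1,\dots,k\}$ into $l$ blocks, ordered by their first elements. Substitute one variable $p_j$ for all the $q_i$ in block $j$. Then $Y_i$ and $\Psi$ become locally Lipschitz functions of $v=(z,p_1,\dots,p_l)$. Let $Z$ be the set of $v$ whose query points coincide exactly according to the partition.

By Rademacher's theorem these functions are differentiable almost everywhere. Also, two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence, outside a null subset $Z_0$ of $Z$, all the derivatives exist and queries in the same block have the same derivative.

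Near a point of $Z$, the first queries $a_j(v)$ of the blocks are distinct, so evaluation at these points maps $\mathcal F$ onto $R^{nl}$. The equations $(f+\theta)(a_j(v))=p_j$ therefore express $nl$ coordinates of $\theta$ as locally Lipschitz functions of $v$ and the other coordinates. Thus the pairs $(z,\theta)$ whose run lies in $Z_0$ are covered by countably many Lipschitz images of subsets of $Z_0\times R^{\dim\mathcal F-nl}$. They form a null set. Discard these sets for all partitions.

At a remaining pair, let $H,C_j$ be the partial derivatives of $\Psi$, and let $D_j,A_{ji}$ be those of $a_j(v)$. Invariance gives $He=0$ and $D_je=e$. By induction on $i$, a query $i$ in block $j$ of the perturbed run satisfies

$$y_i=a_j+d_j+o(\|\delta\|+\|\varphi\|),\qquad q_i=g(a_j)+w_j+o(\|\delta\|+\|\varphi\|).$$

Indeed, the earlier answers are constant on blocks up to errors of this order, and the locally Lipschitz map $Y_i$ preserves that order. The same argument for $\Psi$ gives (1). □

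We call such pairs *regular*. For $\varphi=0$ and $Dh(a_j)=M_j$, we write the linear term in (1) as $W(M)\delta$. By (2), the matrix $W(M)$ is affine in each $M_j$ separately.

## 2 Monotone equation reformulations of VI(K, f)

We first determine the form of the rules that preserve monotonicity.

**Theorem 2.1** *Let $\dim E\ge3$. Suppose that an $E$-invariant Lipschitz rule with $k$ evaluations gives a monotone map $R_f$ for every $f\in\mathcal M$. Then for each $z$ there are a set $A(z)$ of at most $k$ points, matrices $B_a(z)$ and a vector $G(z)$, all independent of $f$, such that*

$$R_f(z)=G(z)+\sum_{a\in A(z)}B_a(z)f(a)\qquad\text{for all }f\in\mathcal M. \tag{3}$$

*Moreover, there are weights $\omega_a(z)\ge0$ with the following properties.*

(a) *$B_a(z)^Te=\omega_a(z)e$ for all $e\in E$.*

(b) *$\nabla_z\sum_a\omega_a(z)\psi(a)=\sum_aB_a(z)\nabla\psi(a)$ for every smooth $\psi$ with bounded gradient.*

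(c) *The sums $\omega=\sum_a\omega_a(z)$ and $B=\sum_aB_a(z)$ are constant, and $\sum_a\omega_a(z)a=B^Tz+b$ for a constant vector $b$. If $\omega=0$, then $R_f$ is the same for all $f\in\mathcal M$.*

Proof: Fix $f\in\mathcal M$ and a test space $\mathcal F$. The set $\Theta=\{\theta\in\mathcal F:f+\theta\in\mathcal M\}$ is open and convex, and $R_{f+\theta}(z)$ is locally Lipschitz in $(z,\theta)$.

*Step 1: the derivative at a regular pair.* Let $(z,\theta)$ be regular, with $\theta\in\Theta$. By Lemma 1.1 and monotonicity, $W(M)+W(M)^T\succeq0$ for all $M_j\in\mathcal S(0,1)$. By continuity this also holds on the closure of $\mathcal S(0,1)$, which contains $0$, $I$ and all skew matrices of norm at most 1. In particular,

$$e^TW(M)e=0\quad\Longrightarrow\quad (W(M)+W(M)^T)e=0. \tag{4}$$

Let $0\ne e\in E$. Taking all $M_j=0$ gives $H^Te=0$.

Next let only $M_j$ be nonzero. Then $(C_j^Te)^TM_je\ge0$. As $M_j$ ranges over small skew matrices, $M_je$ ranges over a neighborhood of 0 in $e^\perp$. Hence $C_j^Te$ is a multiple of $e$. By linearity, $C_j^Te=\omega_je$ with one number $\omega_j$ for all $e\in E$. The choice $M_j=I$ gives $\omega_j\ge0$.

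For skew $M_j$, implication (4) now gives $(C_j-\omega_jD_j^T)M_je=0$. The spaces $e^\perp$ together span $R^n$, so

$$C_j=\omega_jD_j^T. \tag{5}$$

Finally, let only $M_i$ and $M_j$ be nonzero, where $i<j$ and both are skew. Then

$$0\le e^TW(M)e=\omega_je^TM_jA_{ji}M_ie.$$

Changing the sign of $M_i$ shows that equality holds. Thus $\omega_ju^TA_{ji}v=0$ for all $u,v\perp e$. Since $\dim E\ge3$, any two vectors $u,v$ are orthogonal to a common nonzero $e\in E$. Therefore $\omega_jA_{ji}=0$.

So for each $j$, either $C_j=0$ or $d_j=D_j\delta$ in (2). For $e\in E$ and $h$ as in Lemma 1.2, formulas (1) and (5) give

$$\partial_\theta R_{f+\theta}(z)[\varphi]=\sum_jC_j\varphi(a_j), \tag{6}$$

$$\nabla(e^TR_h)(z)=\sum_jC_j\nabla(e^Th)(a_j). \tag{7}$$

*Step 2: one component is affine in $f$.* Choose an orthonormal basis of $R^n$ with $e_1,e_2\in E$, and write $\theta=(\theta^1,\dots,\theta^n)$ in this basis. Fix $z$ such that $(z,\theta)$ is regular for almost every $\theta$. Put $u_s(\theta)=e_s^TR_{f+\theta}(z)$ for $s=1,2$. By (6), almost everywhere on $\Theta$,

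$$\partial u_s/\partial\theta^t=0\quad(t\ne s),\qquad \partial u_s/\partial\theta^s=\nu(\theta),$$

where $\nu(\theta)$ is the functional $\psi\mapsto\sum_j\omega_j\psi(a_j)$.

For each $t$, choose $s\in\{1,2\}$ different from $t$. Commuting distributional derivatives gives $\partial\nu/\partial\theta^t=0$. Hence $\nu$ is constant and $u_1$ is affine. By continuity this holds for every $z$. Since $f$ and $\mathcal F$ were arbitrary, $g\mapsto e_1^TR_g(z)$ is affine on $\mathcal M$.

*Step 3: all components are affine in $f$.* Let $(z,\theta)$ and $(z,\theta')$ be regular, with $g=f+\theta$ and $g'=f+\theta'$ in $\mathcal M$. Take $\psi\in C_c^\infty$, small in $C^1$, which vanishes at the query points of both runs. By Step 2,

$$e_1^T(R_{g+\psi e_1}-R_g)=e_1^T(R_{g'+\psi e_1}-R_{g'})\quad\text{on }R^N.$$

Differentiating at $z$ by (7) gives

$$\sum_jC_j\nabla\psi(a_j)=\sum_jC'_j\nabla\psi(a'_j).$$

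Up to a common small factor, the gradients of $\psi$ at these points are arbitrary. Hence the derivative (6) is the same at $\theta$ and at $\theta'$. It follows that $R_{f+\theta}(z)$ is affine in $\theta$ for almost every $z$, and then for every $z$. Thus $g\mapsto R_g(z)$ is affine on $\mathcal M$.

Let $\mathcal L_z$ be its linear part, defined on smooth maps with bounded Jacobians. For each $\varphi$, the vector $\mathcal L_z\varphi$ is locally Lipschitz in $z$. If $\varphi$ vanishes at the query points of some $g\in\mathcal M$, then $g+t\varphi$ has the same run as $g$, so $\mathcal L_z\varphi=0$. Taking $A(z)$ to be the query set of the fixed map $f$ proves (3).

The same observation shows that a point $a$ with $B_a(z)\ne0$ is queried by every $g\in\mathcal M$. Comparing (3) with (6), we see that at a regular pair $C_j=B_{a_j}(z)$, where we put $B_a(z)=0$ for $a\notin A(z)$.

*Step 4: properties (a)–(c).* Put $\omega_a=e_1^TB_ae_1$ and

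$$\mu_z(\psi)=e_1^T\mathcal L_z(\psi e_1)=\sum_a\omega_a(z)\psi(a).$$

By Step 1, for almost every $z$ the functional $\mu_z$ is nonnegative and $e^T\mathcal L_z\varphi=\mu_z(e^T\varphi)$ for all $e\in E$ and all $\varphi$. Both facts extend to every $z$ by continuity. This proves (a).

Given $\psi$, choose $\mathcal F$ containing $\psi e_1$. For almost every $z$ there are two regular pairs $(z,\theta)$ and $(z,\theta+t\psi e_1)$ with $t\ne0$ and both parameters in $\Theta$. Apply (7) at each pair, with $h$ equal to its own map $g$, and subtract. This gives $\nabla_z\mu_z(\psi)=\mathcal L_z\nabla\psi$ almost everywhere.

The sets $A(z)$ are locally bounded, so we may cut off $\nabla\psi$, and the right side is continuous in $z$. Since $\mu_z(\psi)$ is locally Lipschitz in $z$, (b) holds everywhere.

Taking $\psi=1$ shows that $\omega$ is constant. For $q\in R^n$, all the maps $f+tq$ belong to $\mathcal M$. Dividing $R_{f+tq}$ by $|t|$ and letting $t\to\pm\infty$ shows that $\sum_aB_a(z)q$ and its negative are both monotone in $z$. By (b), this map is the gradient of $\sum_a\omega_a(z)q^Ta$. That function is therefore both convex and concave, hence affine. Finally, if $\omega=0$, then all the weights vanish, and (b) forces every $B_a(z)$ to vanish. □

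We now apply this to VI$(K,f)$. A rule is a *monotone reformulation* with recovery map $X:R^N\to R^n$ if, for every $f\in\mathcal M$, the map $R_f$ is monotone and has a zero, and $X(z)=x^*(f)$ at each of its zeros. The map $X$ may be arbitrary but must not depend on $f$. For example, the natural map uses the identity as its recovery map, and the normal map uses $\Pi_K$.

**Theorem 2.2** *Let $K$ be closed and convex with nonempty interior, and let $K+E=K$ with $\dim E\ge3$. Put $m=\max_{x\in K}\dim\mathcal N_K(x)$. For monotone reformulations by $E$-invariant Lipschitz rules in $N$ variables, with any fixed number of evaluations, the following hold.*

(a) *If the recovery map is affine, then $N\ge n+m$.*

(b) *For any recovery map, $N\ge n+\min\{m,\dim E\}$. In particular, $N>n$ unless $K=R^n$.*

(c) *If $K$ is a polyhedron or a cone, then $N=n+m$ is attained with one evaluation, one projection and a linear recovery map.*

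Proof: By Theorem 2.1, $R_{f+q}=R_f+Bq$ for constant vectors $q$. Choose $f\in\mathcal M$ that vanishes at an interior point of $K$. If $Bq=0$, then this point also solves VI$(K,f+q)$, so $q=0$. Thus $B$ has rank $n$, and consequently $\omega>0$.

(a) Every $\bar x\in K$ solves the problem with $f(y)=(y-\bar x)/2$. Hence the range of $X$ contains $K$. The affine map $X$ is therefore onto, and its fibers have dimension $N-n$.

Choose $\bar x$ with $\dim\mathcal N_K(\bar x)=m$, and take this $f$. For each $q\in\mathcal N_K(\bar x)$, the point $\bar x$ solves VI$(K,f-q)$. So some $z\in X^{-1}(\bar x)$ satisfies $R_f(z)=Bq$. That is,

$$B\,\mathcal N_K(\bar x)\subseteq R_f(X^{-1}(\bar x)).$$

A locally Lipschitz map does not increase Hausdorff dimension. Hence $m\le N-n$.

(b) Suppose first that at every zero $z$ of every $R_f$, all the weight $\omega$ sits at $x^*(f)$. By Theorem 2.1(c), $(B^Tz+b)/\omega$ is then an affine recovery map, and (a) applies.

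Otherwise there are a map $f$, a zero $z$ of $R_f$, and a point $a_0\ne x^*=x^*(f)$ with $\omega_{a_0}(z)>0$. If necessary, add $x^*$ to $A(z)$ with $B_{x^*}=0$.

Suppose that $\sum_aB_aw_a=0$, and take $\varphi\in C_c^\infty$ with $\varphi(a)=w_a$. For small $t$, the point $z$ remains a zero of $R_{f+t\varphi}$. So $x^*=X(z)$ also solves VI$(K,f+t\varphi)$. Since $K+E=K$, both $f(x^*)$ and $f(x^*)+tw_{x^*}$ are orthogonal to $E$. Hence $w_{x^*}\perp E$.

Thus, for $e\in E$, the functional $(w_a)\mapsto e^Tw_{x^*}$ vanishes on the kernel of $(w_a)\mapsto\sum_aB_aw_a$. There is therefore a linear map $\delta:E\to R^N$ with

$$B_{x^*}^T\delta(e)=e,\qquad B_a^T\delta(e)=0\quad(a\ne x^*).$$

By Theorem 2.1(a),

$$B^T\big(\delta(e)-e/\omega\big)=0,\qquad B_{a_0}^T\big(\delta(e)-e/\omega\big)=-(\omega_{a_0}/\omega)e.$$

So $e\mapsto\delta(e)-e/\omega$ is an injection of $E$ into $\ker B^T$. This kernel has dimension $N-n$, which proves (b).

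(c) Let $V$ be the orthogonal complement of the lineality space of $K$. For a polyhedron or a cone, $\dim V=m$. We use the operator of the augmented Lagrangian (see [3, 10]). For $(x,u)\in R^n\times V$, put

$$R_f(x,u)=(f(x)+v,\ u-v),\qquad v=x+u-\Pi_K(x+u)\in V.$$

This rule is $E$-invariant, with $E$ acting on $x$. The map $I-\Pi_K$ is firmly nonexpansive, so $\Delta v^T(\Delta x+\Delta u)\ge\|\Delta v\|^2$, where $\Delta$ denotes the difference between two points. Hence

$$\Delta v^T\Delta x+(\Delta u-\Delta v)^T\Delta u\ge\|\Delta u-\Delta v\|^2\ge0,$$

and $R_f$ is monotone. Finally, $u=v$ means that $x\in K$ and $u\in\mathcal N_K(x)$. So the only zero is $(x^*,-f(x^*))$. □

For example, the mixed complementarity problem on $K=R^p\times R^m_+$ with $p\ge\max\{3,m\}$ needs exactly $m$ auxiliary variables among Lipschitz rules invariant along $R^p$, whatever the recovery map.

Auxiliary variables can thus restore monotonicity. The next result shows that no number of them restores nonexpansiveness. From now on we write

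$$T_f(z)=z-R_f(z).$$

When $\dim E\ge2$, we fix a plane $E_0\subseteq E$ and let $J$ be the skew matrix that rotates $E_0$ through a right angle and vanishes on $E_0^\perp$.

**Corollary 2.1** *Consider an $E$-invariant Lipschitz rule with $\dim E\ge3$. If all the maps $T_f$, $f\in\mathcal M$, are nonexpansive for one inner product on $R^N$, then they are all equal.*

Proof: Let $P$ be the matrix of the inner product. The maps $PR_f$ are co-coercive with a common modulus $\beta>0$. Apply Theorem 2.1 to this rule. For $f(y)=My$ and $0\ne e\in E_0$, invariance gives

$$PR_f(z+e)=PR_{f+Me}(z)=PR_f(z)+BMe.$$

Hence $\omega e^TMe\ge\beta\|BMe\|^2$. Letting $M\to J$ within $\mathcal S(0,1)$ gives $BJe=0$. Therefore $\omega\|e\|^2=(Je)^TBJe=0$, and Theorem 2.1(c) applies. □

Remark: Theorem 2.1 fails when $\dim E=2$. In the plane, consider $R_f(x)=f(x)+f(x+\frac12Jf(x))$, which is not affine in $f$. Write the Jacobians of $f\in\mathcal M$ at the two query points as $S_i+t_iJ$, with $0\preceq S_i\preceq I$ and $|t_i|\le1$. With $s_i=d^TS_id$, we have

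$$d^TDR_f(x)d=(1-\tfrac{t_2}{2})s_1+(1-\tfrac{t_1}{2})s_2+\tfrac12d^TS_2JS_1d\ge\tfrac12(s_1+s_2-\sqrt{s_1s_2})\ge0.$$

So this rule preserves monotonicity.

## 3 Optimal contraction maps for VI(K, f)

We turn to the second question. The next theorem does not require the rule to be continuous, and it does not require the fixed points of $T_f$ to solve the problem.

**Theorem 3.1** *Let $0<c<L$, and consider an $E$-invariant Borel rule with $k$ evaluations in any number of variables.*

(a) *If $\dim E\ge2$, then*

$$\sup_{f\in\mathcal M(c,L)}\mathrm{Lip}(T_f)\ge\left(1-\frac{c^2}{L^2}\right)^{k/2}.$$

(b) *If $\dim E\ge1$, then the supremum over the gradient maps in $\mathcal M(c,L)$ is at least $\left(\frac{L-c}{L+c}\right)^k$.*

*For any closed convex $K\ne\emptyset$ with $K+E=K$, the bounds are attained by $k$ steps of $x\mapsto\Pi_K(x-\alpha f(x))$, with $\alpha=c/L^2$ in (a) and $\alpha=2/(L+c)$ in (b).*

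Proof: The upper bounds for the projection iteration are classical. For the lower bounds, note that moving $z$ by $d\in E$ while keeping all answers fixed moves the output by $d$. No strongly monotone map produces both of these runs. We shall join them by a chain in which every two consecutive runs come from one admissible map.

Fix $c<c'<L'<L$. In case (a), replace $E$ by $E_0$, put $s=(L'^2-c'^2)^{1/2}$, and define

$$M_\pm=c'I\pm sJ,\qquad d_\pm=\tfrac12\big(I\pm(c'/s)J\big)d,\qquad r=s/L'.$$

In case (b), define

$$M_+=L'I,\quad M_-=c'I,\quad d_+=\frac{-c'd}{L'-c'},\quad d_-=\frac{L'd}{L'-c'},\quad r=\frac{L'-c'}{L'+c'}.$$

In both cases $M_\pm\in\mathcal S(c,L)$, and for $d\in E$,

$$d_++d_-=d,\qquad M_+d_++M_-d_-=0,\qquad \|d_+\|+\|d_-\|=\|d\|/r. \tag{8}$$

Call a map admissible if it lies in $\mathcal M(c,L)$ and, in case (b), is a gradient.

We may assume that the query points are always distinct. If a point has already been queried, reuse its answer and query instead the first unused point among $y_1+e,\ y_1+2e,\dots$, for a fixed nonzero $e\in E$. The new rule is Borel and $E$-invariant, and it gives the same $T_f$.

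*Step 1: the chain.* For $\delta\in E$ and $\sigma\in\{+,-\}^k$, define the *move* $(z,q)\mapsto(z+\delta,q')$ of $R^N\times(R^n)^k$ recursively by

$$q'_j=q_j+M_{\sigma_j}\big(Y_j(z+\delta,q'_1,\dots,q'_{j-1})-Y_j(z,q_1,\dots,q_{j-1})\big). \tag{9}$$

Its action on $(z,q_1,\dots,q_j)$ depends only on $\delta$ and $\sigma_1,\dots,\sigma_j$.

We claim that for $0\le j\le k$ and $d\in E$ there is a list of $2^j$ moves with the following properties. The signs do not depend on $d$. The displacements are linear in $d$, and their norms sum to $\|d\|/r^j$. The composition sends every $(z,q_1,\dots,q_j)$ to $(z+d,q_1,\dots,q_j)$.

For $j=0$, use one move. For the inductive step, first use the list of level $j-1$ for $d_+$, with $\sigma_j=+$ throughout. At its end the first $j-1$ answers are restored, so by invariance the $j$th query point has moved by exactly $d_+$. The increments in (9) telescope, and $q_j$ has changed by $M_+d_+$.

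Then use the list for $d_-$, with $\sigma_j=-$. This changes $q_j$ by $M_-d_-$. The claim now follows from (8).

*Step 2: the chain can be kept small.* Fix $d\ne0$, and use the list of level $k$ for $td$, with $t\to0$. Each move is a triangular Borel shear. So every partial composition preserves Lebesgue measure, also on each initial group of coordinates $(z,q_1,\dots,q_j)$.

We use the following fact. If measure-preserving maps $\Gamma_t$ tend to the identity locally in measure, then $Y\circ\Gamma_t\to Y$ locally in measure for every Borel map $Y$. Indeed, by Lusin's theorem, $Y$ is uniformly continuous on a compact set that omits arbitrarily little of a given large ball. The preimage under $\Gamma_t$ of the omitted part has the same small measure.

Apply this fact and (9) by induction on $j$. All points of the chain tend locally in measure to the starting point $(z,q)$, and their query points tend to those of $(z,q)$. Along some sequence $t\to0$, these convergences hold for almost every $(z,q)$.

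*Step 3: the chain comes from admissible maps.* By Lemma 1.1, the data $(y_i,q_i)_{i\le j}$ with distinct nodes that an admissible map can interpolate form an open set. Hence the initial parts $(z,q_1,\dots,q_j)$ of admissible runs form a Borel set. For $j<k$, each of them has a nonempty open set of possible next answers. By Fubini's theorem, the admissible runs have positive measure.

Choose an admissible run at which the convergence of Step 2 holds. Apply Lemma 1.1 at its query points, for each of the $2^k$ choices of matrices $M_{\sigma_j}$.

By (9), two consecutive members of the chain have their $j$th query–answer pairs on one affine map with linear part $M_{\sigma_j}$. For small $t$, these queries lie in the balls given by the lemma, and the offsets $o_j$ are as small as the lemma requires. The two members are therefore runs of a single admissible map.

Let $\Lambda$ be the supremum in the theorem. A move with displacement $\delta$ changes the output $z-\Psi(z,q)$ by at most $\Lambda\|\delta\|$. The whole chain changes it by $td$. Hence

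$$\|td\|\le\Lambda\|td\|/r^k.$$

Letting $c'\to c$ and $L'\to L$ completes the proof. □

**Corollary 3.1** *The lower bounds of Theorem 3.1 remain valid when Lipschitz constants are measured in any fixed norm on $R^N$.*

Proof: Let $\Lambda$ be the supremum in that norm, and let $r^k$ be the bound in the theorem. The $i$-fold iterate of $T_f$ comes from an $E$-invariant Borel rule with $ik$ evaluations. By equivalence of norms, $C\Lambda^i\ge r^{ik}$, with $C$ independent of $i$. Let $i\to\infty$. □

In particular, auxiliary variables such as momentum, combined with any fixed norm, cannot turn a translation-invariant accelerated method into a contraction at the accelerated rate.

Our last result allows Lipschitz constants larger than one. We take $K=R^n$ and $N=n$, with the same subspace $E$ in both roles. A rule is *$\varepsilon$-accurate and $\Lambda$-stable* if

$$\|f(T_f(x))\|\le\varepsilon\|x-x^*(f)\|,\qquad \mathrm{Lip}(T_f)\le\Lambda$$

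for all $x\in R^n$ and $f\in\mathcal M$.

Accuracy alone costs $O(1/\varepsilon)$ evaluations [15]. For maps that are co-coercive with modulus 1, the Halpern iteration has the same cost and is 1-stable [8]. Without co-coercivity, stability is more expensive.

**Theorem 3.2** *Let $\dim E\ge2$, $0<\varepsilon\le1/4$ and $\Lambda\ge1$. Every $\varepsilon$-accurate and $\Lambda$-stable $E$-invariant Lipschitz rule uses*

$$k\ge\frac1{27\Lambda^2\varepsilon^2}$$

*evaluations. For $\Lambda=2$, there is such a rule with $k=O(\varepsilon^{-2})$.*

Proof: Put $c=2\varepsilon$, $s=(1-c^2)^{1/2}$, $\kappa=c/s$ and $f(y)=cy$. Fix a test space and a regular pair $(x,\theta)$ with $f+\theta\in\mathcal M$. By Lemma 1.1, the matrix $U(M)=I-W(M)$ has norm at most $\Lambda$ whenever all $M_j$ lie in the closure of $\mathcal S(0,1)$.

Let $\sigma_1,\dots,\sigma_l$ be independent uniform signs. For $e\in E_0$, use (2) with $\varphi=0$ and

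$$M_j=cI+\sigma_jsJ,\qquad \delta=\prod_{j=1}^l(I+\sigma_j\kappa J)e.$$

We claim that $\mathbf Ew_j=0$ for all $j$ and all $e\in E_0$. If this holds for the earlier indices, then $\mathbf Ed_j=\mathbf E\delta=e$. Now $d_j$ is obtained from $\delta$ by a matrix that depends only on the earlier signs. Averaging over $\sigma_j$ first shows that $\mathbf E(\sigma_jd_j)$ is $\kappa$ times the mean of $d_j$ computed with $Je$ in place of $e$. Thus $\mathbf E(\sigma_jd_j)=\kappa Je$, and

$$\mathbf Ew_j=ce+s\kappa J^2e=0.$$

This proves the claim, and so $\mathbf E\,U(M)\delta=e$.

On the other hand, $U$ is affine in each $M_j$, so $\mathbf E\,U(M)=U(cI,\dots,cI)$. Also $\mathbf E\|\delta-e\|^2=((1+\kappa^2)^l-1)\|e\|^2$. Therefore

$$\|e-U(cI,\dots,cI)e\|\le\Lambda\gamma\|e\|,\qquad \gamma=\big((1-c^2)^{-k}-1\big)^{1/2}. \tag{10}$$

The entries of $U$ are polynomials of degree at most $k$ that are bounded by $\Lambda$ on a fixed open set. Their coefficients are thus bounded independently of the regular pair. Hence $DT_{f+\theta}(x)=U(cI,\dots,cI)+O(\|\theta\|)$, uniformly.

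Integrate (10) along almost every line parallel to $e$, and let $\theta\to0$. By continuity,

$$\|T_f(e)-T_f(0)-e\|\le\Lambda\gamma\|e\|.$$

Accuracy gives $T_f(0)=0$ and $\|T_f(e)\|\le\|e\|/2$. Thus $\Lambda\gamma\ge1/2$, and

$$k\ge\frac{\log(1+1/(4\Lambda^2))}{-\log(1-4\varepsilon^2)}\ge\frac{1/(5\Lambda^2)}{16\varepsilon^2/3}\ge\frac1{27\Lambda^2\varepsilon^2}.$$

For the upper bound we use the Tikhonov-perturbed contraction of [16], centered at the starting point $x$. For $0<\tau\le1$, put $F_\tau(y)=f(y)+\tau(y-x)$, and consider the step $y\mapsto y-\frac\tau2F_\tau(y)$. Its Lipschitz constant in $y$ is at most

$$\big((1-\tau^2/2)^2+\tau^2/4\big)^{1/2}\le1-\tau^2/4.$$

So each step multiplies $\|F_\tau(y)\|$ by at most this factor. The Lipschitz constant of the step in $x$ is $\tau^2/2$. Since $2(1-\tau^2/4)+\tau^2/2=2$, every iterate started at $y=x$ is 2-Lipschitz in $x$.

Put $\rho=\|x-x^*(f)\|$. The inequality $\|F_\tau(y)\|\le\tau\rho$ holds initially with $\tau=1$. The zero of $F_\tau$ lies within distance $\rho$ of $x$. Hence, by strong monotonicity of $F_\tau$, the inequality implies

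$$\|y-x\|\le2\rho,\qquad \|f(y)\|\le3\tau\rho,\qquad \|F_{\tau/2}(y)\|\le2\tau\rho.$$

After $\tau$ is halved, $O(\tau^{-2})$ steps therefore restore the inequality. We stop when $3\tau\le\varepsilon$. The total number of evaluations is $O(\varepsilon^{-2})$. □

Remark: All the lower bounds use translation invariance. Without it, a constant map $T_f$ would contradict Theorem 3.1. Theorem 2.2 says nothing about formulas designed for a single set that contains no lines, such as the nonnegative orthant. The proofs also let the Jacobian of $f$ vary on arbitrarily small scales, so they do not cover classes with a prescribed bound on second derivatives.
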